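# A Sharp Threshold for the Sample Complexity of Direct Effects given a Cyclic Summary Causal Graph without Opposite Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study well-conditioned linear Gaussian time series with no hidden confounding and an acyclic full-time graph. The summary causal graph is known and may have cycles, but no pair of opposite edges. Let ρ bound the operator norm of the standardized instantaneous coefficients. If ρ ≤ 1/√2, every direct effect can be estimated from polynomially many observations. If 1/√2 < ρ < 1, exponentially many may be necessary, even at bounded degree. For small fixed accuracy, the worst-case base of the exponential in the instantaneous depth tends to 4ρ⁴. In the same range, deciding whether a series is a root cause can require exponentially many observations, and can be impossible from the exact law of all but a bounded number of the series.

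**Key words:** *causality, time series, summary causal graphs, direct effects, root cause analysis, minimax lower bounds*

## 1 Introduction

In a linear structural causal model (SCM), the direct effect of one variable on another is a coefficient of a structural equation. When the causal graph is known and nothing is hidden, one regression recovers it (Pearl, 2000). For time series, experts often provide only a summary causal graph (SCG), which records which series acts on which and omits the lags. The EasyRCA algorithm (Assaad et al., 2023) uses such a graph to locate the root causes of an anomaly, by comparing direct effects before and after the anomaly starts.

Ferreira (2023, Theorem 1) and Ferreira and Assaad (2024) give a graphical criterion for direct effects in cyclic SCGs. When it fails, their argument rules out an adjustment set that is valid in every compatible full-time graph. This leaves other estimators open. Ferreira (2023, Section 5) asks for root cause analysis in the remaining cases, and suggests learning small parts of the full-time graph beforehand.

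There is reason to expect this to work. Under faithfulness, Loranchet and Assaad (2025) show that an instantaneous edge can always be oriented unless the SCG joins its endpoints in both directions. Ruer et al. (2026) find root causes under faithfulness-type assumptions. These results concern exact distributions. Graphs without opposite edges also play a special role for cyclic Gaussian models (Améndola et al., 2020).

On the quantitative side, uniformly consistent estimation is impossible in general when the causal order is unknown (Robins et al., 2003), and weak edges can lengthen honest confidence intervals (Zhao, 2026). For known graphs with hidden confounding, Schulman and Srivastava (2016) construct badly conditioned identification problems, and Sankararaman et al. (2019, 2020) give sufficient conditions for stability. None of these works determines how much data an SCG makes necessary.

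We answer this question, at the exponential scale, for well-conditioned linear Gaussian models whose SCG has no pair of opposite edges. The answer depends on a bound ρ on the strength of the instantaneous effects and a bound ℓ on the length of instantaneous paths.

- For ρ ≤ 1/√2, polynomially many observations suffice. For ρ < 1/√2, it is also enough to observe the series within logarithmic distance of the outcome (Theorem 1).
- For 1/√2 < ρ < 1, the worst-case sample complexity is exponential in ℓ. Its base is at most 4ρ⁴, and tends to 4ρ⁴ as the accuracy parameter tends to zero (Theorems 1 and 2).
- In that range, root cause analysis can need exponentially many observations and series at linear distance from the outcome. This holds even when every SCG edge carries an effect of constant size (Theorem 3).

Section 2 sets up the problem. Section 3 gives the bounds for direct effects, and Section 4 treats root causes. All proofs are in the Appendix.

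## 2 Problem setup

### 2.1 Time series and their graphs

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1** (Linear Gaussian Dynamic SCM). *A model on $n$ series is a system*
$$Y_t:=\sum_{X}\sum_{\gamma=0}^{\gamma_{max}}\alpha_{Y_t,X_{t-\gamma}}X_{t-\gamma}+\xi_{Y_t},$$
*whose coefficients do not depend on $t$. The noises $\xi_{Y_t}\sim\mathcal N(0,\sigma_Y^2)$ are jointly independent, with $\sigma_Y>0$. The coefficient $\alpha_{Y_t,X_{t-\gamma}}$ is the direct effect of $X_{t-\gamma}$ on $Y_t$.*

The full-time causal graph (FTCG) has an edge $X_{t-\gamma}\to Y_t$ for each nonzero coefficient. The SCG has an edge $X\to Y$ when this happens for some $\gamma$.

**Assumption 1** (Acyclicity and Stationarity). *The FTCG is acyclic. The vector $V_t$ of all series is centered and stationary, and the noises at time $t$ are independent of $(V_s)_{s<t}$.*

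**Definition 2** (Oriented SCG). *An SCG is* oriented *if it has no two distinct vertices with $X\rightleftarrows Y$. Self-loops and cycles of length at least three are allowed.*

Degrees and distances are measured in the skeleton of the SCG.

### 2.2 Gain, depth and sample complexity

Put $W=\operatorname{diag}(1/\sigma_Y)$ and $B_{YX}=\alpha_{Y_t,X_t}\,\sigma_X/\sigma_Y$. The matrix $B$ does not depend on the units of measurement. Dividing each equation by $\sigma_Y$ gives
$$MV_t=A\,(V_{t-1};\dots;V_{t-\gamma_{max}})+\varepsilon_t,\qquad M=(I-B)W,\qquad \varepsilon_t\sim\mathcal N(0,I).$$
The *graph of* $M$ has an edge $X\to Y$ when $X\ne Y$ and $M_{YX}\neq0$.

**Definition 3** (Gain, Depth and Conditioning). *The* gain *of a model is $\|B\|$. Its* depth *is the largest number of edges of a directed path in the graph of $M$. It is* $\kappa$-conditioned *if the covariance matrix of every finite stretch $(V_1,\dots,V_T)$ has its eigenvalues in $[1/\kappa,\kappa]$.*

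We write $\mathfrak M(\mathcal G_s,\gamma_{max},\rho,\ell,\kappa)$ for the class of $\kappa$-conditioned models with SCG exactly $\mathcal G_s$, lags at most $\gamma_{max}$, gain at most $\rho$ and depth at most $\ell$. Faithfulness is not assumed.

**Definition 4** (Sample Complexity). *Fix a class and a direct effect. Then $T_\epsilon$ is the least $T$ for which some estimator, given $T$ consecutive instants, has error at most $\epsilon$ with probability at least $2/3$ in every model of the class.*

Let $\Gamma$ be the covariance matrix of $(V_t;\dots;V_{t-\gamma_{max}})$, and let $\Gamma_{\mathcal U}$ be its restriction to a set $\mathcal U$ of series. Throughout,
$$N=n(\gamma_{max}+1),\qquad q=\sqrt2\,\rho,\qquad S=\sum_{k=0}^{2\ell}q^k .$$

## 3 Direct effects in an oriented SCG

### 3.1 Upper bound

Two models with the same SCG may order the series differently within an instant. The first lemma compares them regardless of their orders.

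**Lemma 1.** *Let $\mathcal G_s$ be oriented. Let $\alpha,\alpha'$ be the values of a direct effect on $Y_t$ in two models of $\mathfrak M(\mathcal G_s,\gamma_{max},\rho,\ell,\kappa)$. Then*
$$|\alpha-\alpha'|\le4\kappa^6S\,\|\Gamma-\Gamma'\|_F .$$
*If $q<1$ and $\mathcal U$ is the set of series within distance $r+2$ of $Y$, for an integer $r\ge0$, then also*
$$|\alpha-\alpha'|\le4\kappa^6S\,\|\Gamma_{\mathcal U}-\Gamma'_{\mathcal U}\|_F+\frac{10\kappa^4\sqrt n\,q^r}{1-q}.$$

In particular, the distribution determines every direct effect, including those for which no common adjustment set exists. Our concern is the price of this recovery.

**Theorem 1.** *Let $\mathcal G_s$ be oriented. For every direct effect in $\mathfrak M(\mathcal G_s,\gamma_{max},\rho,\ell,\kappa)$,*
$$T_\epsilon\le\gamma_{max}+\left\lceil(48\kappa^7NS/\epsilon)^2\right\rceil .$$
*If $\rho\le1/\sqrt2$, then $S\le2\ell+1$ and the bound is polynomial. If $\rho<1/\sqrt2$, the bound is achieved using only the series within distance $O_{\rho,\kappa}(\log(2+n/\epsilon))$ of the outcome.*

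### 3.2 Lower bound

We now show that the factor $S$ is necessary. The construction uses two chains of variables. In one model the first chain acts on the second, and in the other model the second acts on the first. It is convenient to use complex entries, each standing for a real $2\times2$ block.

**Lemma 2.** *Let $R$ be a complex lower triangular matrix with unit diagonal. Let $C$ have the same size, with $\|C\|_F^2\le1/2$. Let $H_1,H_2$ be the lower triangular matrices with positive diagonal such that $H_1^*H_1=I-C^*C$ and $H_2^*H_2=I-CC^*$. Put $F=CR$, $G=R^*C$ and*
$$M_1=\begin{pmatrix}H_1R&0\\F&R\end{pmatrix},\qquad \widetilde M_2=\begin{pmatrix}R&G^*\\0&H_2R\end{pmatrix}.$$
*Then $M_1^*M_1=\widetilde M_2^*\widetilde M_2$, and $\|H_i-I\|_F\le\sqrt2\,\|C\|_F$ for $i=1,2$.*

The two factorizations give the same distribution. By Lemma 1, they must contain opposite edges if they differ. We choose $C$ so that opposite edges occur only at the far end of the chains, with exponentially small coefficients. Deleting one direction there barely changes the distribution.

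Say that $\Sigma_2$ is *$\delta$-close* to $\Sigma_1$ if $(1-\delta)\Sigma_1\preceq\Sigma_2\preceq(1+\delta)\Sigma_1$.

**Lemma 3.** *Let $1/\sqrt2<\rho<1$ and $1<\lambda<\sqrt2\rho$. There are an integer $m$ and numbers $\mu>\lambda$ and $\rho_0<\rho$ with the following property. For all small enough $\theta>0$ and all $L\ge2$, there are real matrices $M_1,M_2$, indexed by four vertices on each of the levels $0,\dots,L$, that satisfy 1–5 below. Here $\mathcal K$ is the union of their graphs, and all implied constants depend only on $\rho$ and $\lambda$.*

1. *$\mathcal K$ is oriented, and its edges join levels less than $2m$ apart. Each $M_i$ has diagonal entries in $(0,1]$ and an acyclic graph of depth at most $L+m+1$.*
2. *$\|M_i-M_0\|=O(\theta)$, where $M_0$ has unit diagonal and $\|I-M_0\|=\rho_0$.*
3. *There is an edge $x\to y$ from level 0 to level 1, on a directed 4-cycle of $\mathcal K$, with $(M_1)_{yy}=1$, $(M_1)_{yx}\ge\theta/(12m)$ and $(M_2)_{yx}=0$.*
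4. *Put $\Sigma_i=(M_i^\top M_i)^{-1}$. Then $\Sigma_2$ is $O(\theta\mu^{-2L})$-close to $\Sigma_1$. The two matrices agree outside the rows and columns of two vertices of level $L$.*
5. *Every vertex of level 0 has a parent in $\mathcal K$. In the graph of each $M_i$, every vertex of level $j\ge1$ has a parent of level $j-1$.*

The next lemma is standard.

**Lemma 4.** *Consider two i.i.d. centered Gaussian sequences whose covariances are $\delta$-close, with $\delta\le1/2$. Apply to both the same linear map with values in $\mathbb R^k$. The resulting laws are at total variation distance at most $\delta\sqrt k/2$.*

Write $\kappa_\rho=5/(1-\rho)^2$.

**Theorem 2.** *Let $1/\sqrt2<\rho<1$ and $1<\lambda<\sqrt2\rho$. There are $\epsilon>0$ and $d$ such that the following holds for all large $\ell$. There is an oriented SCG $\mathcal G_s$, with at most $4\ell$ vertices and degree at most $d$, in which some direct effect $\alpha_{Y_t,X_t}$ has*
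$$T_\epsilon\ge\lambda^{4\ell}$$
*over the class $\mathfrak M(\mathcal G_s,1,\rho,\ell,\kappa_\rho)$.*

The edge $X\to Y$ lies on a directed 4-cycle, so this effect is one of those left out by the criterion of Ferreira (2023). Since $S^2\le(2\ell+1)^2(4\rho^4)^\ell$ for $\rho\geq1/\sqrt2$, the two theorems give matching exponents.

**Corollary 1.** *Let $1/\sqrt2<\rho<1$, $\gamma_{max}=1$ and $\kappa=\kappa_\rho$. Let $T^*_\epsilon(\ell)$ be the largest value of $T_\epsilon$ at depth bound $\ell$, over all direct effects in all oriented SCGs with at most $4\ell$ vertices. Then*
$$\lim_{\epsilon\to0}\liminf_{\ell\to\infty}T^*_\epsilon(\ell)^{1/\ell}=\lim_{\epsilon\to0}\limsup_{\ell\to\infty}T^*_\epsilon(\ell)^{1/\ell}=4\rho^4 .$$

### 3.3 Discussion of the gain

The gain is a structural quantity. One might hope to replace the bound on it by a bound on the conditioning, which can be read from the distribution. No such replacement works, even for processes arbitrarily close to white noise.

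**Proposition 1.** *For every $\kappa>1$ there is $c>0$ such that, for infinitely many $n$, some direct effect in some oriented SCG on $n$ vertices has $T_c\ge e^{cn}$. The class consists of the $\kappa$-conditioned models with $\gamma_{max}=1$, with no restriction on gain, depth or degree.*

## 4 Root cause analysis

Following Ferreira (2023), a *parametric intervention* changes the coefficients of an equation without adding a parent. A series is a *root cause* if its equation is changed. In the FTCG, the intervened vertices and their descendants are *anomalous*.

Theorem 2 leaves three possible objections. Its models contain very weak SCG edges, which an expert might not report. The necessary information might still be available near the outcome. Finally, finding a root cause might be easier than estimating an effect. One example answers all three.

**Theorem 3.** *Let $1/\sqrt2<\rho<1$. There are $c>0$ and $d$ such that, for infinitely many $n$, there is an oriented SCG on $n$ vertices, of degree at most $d$, with an edge $X\to Y$ and two models as follows. Both models have exactly this SCG, have $\gamma_{max}=2$ and gain at most $\rho$, and are $\kappa_\rho$-conditioned. Moreover:*

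1. *In both models, every edge of the SCG carries a direct effect of absolute value at least $c$ at some lag.*
2. *The two values of $\alpha_{Y_t,X_t}$ differ by at least $c$.*
3. *The two laws of any $T\le e^{cn}$ consecutive instants are at total variation distance at most $1/4$.*
4. *The two processes have exactly the same law once a set of at most $d$ series is discarded. All discarded series are at distance at least $cn$ from $Y$.*
5. *Each model admits parametric interventions on at most $d$ series, starting at time 0, such that $Y$ is a root cause in the first scenario and not in the second. In the first, a direct effect on $Y$ changes by at least $c$. In both, every series becomes anomalous at time 0. Statements 3 and 4 also hold for these two trajectories.*

Suppose a procedure receives the SCG, the anomalous series and their onset times, and must say whether $Y$ is a root cause. With at most $e^{cn}$ instants of all series, it errs with probability at least $3/8$ in one of the two scenarios. With unlimited data on the series at distance less than $cn$ from $Y$, it errs with probability at least $1/2$ in one of them.

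Below the threshold the situation is different. Suppose that the normal and anomalous regimes are both stationary, well conditioned and of gain below $1/\sqrt2$, each with a known oriented SCG. Theorem 1 then estimates the direct effects of both regimes locally and from polynomially many observations. Changes of a given size can therefore be detected.

## 5 Conclusion

For oriented SCGs and well-conditioned linear Gaussian models, we have determined how far direct effects can be estimated beyond adjustment. Up to gain $1/\sqrt2$, all of them have polynomial sample complexity. Above it, no estimator avoids an exponential cost in the worst case. Learning the FTCG near the outcome cannot, without further assumptions, fill the gap left by Ferreira (2023).

Several limits remain. The estimator of Theorem 1 is not claimed to run in polynomial time, and its polynomial factors are not optimized. The accuracy in Theorem 2 depends on $\rho$ and $\lambda$. Our hard models have Gaussian noise, exact cancellations and some exponentially small instantaneous coefficients, so they do not rule out methods that assume strong faithfulness or substantial non-Gaussianity. It would be interesting to obtain upper bounds for the effects that remain identifiable in the presence of opposite edges.

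## A Appendix

### A.1 Proofs of the upper bound

***Lemma 1.*** Factor the density of $(V_t;\dots;V_{t-\gamma_{max}})$ into the density of the past and the conditional density of $V_t$. This gives
$$\Gamma^{-1}=[M,-A]^\top[M,-A]+\operatorname{diag}(0,\Gamma_{past}^{-1}).$$
Hence $J=M^\top[M,-A]$ consists of the first $n$ rows of $\Gamma^{-1}$, and $\|A\|\le\sqrt\kappa$. The singular values of $M$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. So do the numbers $W_{ii}$, which are the eigenvalues of $M$ by acyclicity. In particular, $\|(I-B)^{-1}\|=\|WM^{-1}\|\le\kappa$.

Write $D=J-J'=[D_0,D_1]$, where $D_0$ is square. Then $\|D\|_F\le\kappa^2\|\Gamma-\Gamma'\|_F$.

*Instantaneous coefficients.* Put $\Delta=M-M'$, $U=\Delta W'^{-1}$ and $U'=W^{-1}\Delta^\top$. Since $D_0=M^\top\Delta+\Delta^\top M'$,
$$E:=W^{-1}D_0W'^{-1}=U+U'-B^\top U-U'B'.$$
The product $U_{ij}U'_{ij}$ is a positive multiple of $\Delta_{ij}\Delta_{ji}$. It vanishes for $i\neq j$ because the SCG is oriented, and it is nonnegative for $i=j$. So, with $Z=U+U'$, there is a matrix $P$ with entries in $[0,1]$ such that
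$$U=P\circ Z,\qquad U'=\bar P\circ Z,\qquad \bar P_{ij}=1-P_{ij},$$
where $\circ$ is the entrywise product. Define the linear map
$$\mathcal L(Q)=B^\top(P\circ Q)+(\bar P\circ Q)B'.$$
Then $Z=E+\mathcal L(Z)$. Since $P_{ij}^2+\bar P_{ij}^2\le1$,
$$\|\mathcal L(Q)\|_F\le\rho\,(\|P\circ Q\|_F+\|\bar P\circ Q\|_F)\le q\,\|Q\|_F .$$

The entry $\mathcal L(Q)_{ij}$ is a combination of entries $Q_{kj}$ with $i\to k$ in the graph of $M$, and of entries $Q_{ik}$ with $j\to k$ in the graph of $M'$. Under iteration, each index can advance at most $\ell$ times. Hence $\mathcal L^{2\ell+1}=0$, and
$$Z=\sum_{k=0}^{2\ell}\mathcal L^k(W^{-1}D_0W'^{-1}),\qquad \Delta=(P\circ Z)W'.\tag{1}$$
Thus $\|Z\|_F\le\kappa S\|D\|_F$ and $\|\Delta\|_F\le\kappa^{3/2}S\|D\|_F$.

*Lagged coefficients.* From $-D_1=M^\top(A-A')+\Delta^\top A'$ we get
$$A-A'=-(I-B^\top)^{-1}\big(W^{-1}D_1+(\bar P\circ Z)A'\big).\tag{2}$$
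Therefore $\|A-A'\|_F\le2\kappa^{5/2}S\|D\|_F$.

A direct effect on $Y_t$ is an entry of row $Y$ of $[-M,A]$ divided by $W_{YY}=M_{YY}$. So $|\alpha-\alpha'|$ is at most $2\kappa^{3/2}$ times the largest absolute entry in row $Y$ of $[\Delta,A-A']$. This proves the first inequality.

*Localization.* With the two models and $P$ fixed, the right-hand sides of (1) and (2) are linear in $D$. Split $D=D^{near}+D^{far}$, where $D^{near}$ keeps the rows of the series within distance $r$ of $Y$.

Row $i$ of $J$ is supported on series within distance 2 of $i$. Since $J\Gamma=[I,0]$, each near row of $J$ is a row of $\Gamma_{\mathcal U}^{-1}$ padded with zeros. Hence $\|D^{near}\|_F\le\kappa^2\|\Gamma_{\mathcal U}-\Gamma'_{\mathcal U}\|_F$. The preceding bounds give the first term of the second inequality.

For the far part, $\|D^{far}\|_F\le\kappa\sqrt n$. Expand $(I-B^\top)^{-1}=\sum_h(B^\top)^h$. One application of $\mathcal L$ or $B^\top$ combines only rows at distance at most one. So a term with $h$ factors $B^\top$ and $k$ factors $\mathcal L$ contributes to row $Y$ only if $h+k>r$. Also $\sum_{h+k=j}\rho^hq^k\le4q^j$. The contribution of $D^{far}$ to any entry of row $Y$ is therefore at most
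$$5\kappa^{3/2}\,\frac{q^r}{1-q}\,\|D^{far}\|_F .$$
Multiplying by $2\kappa^{3/2}$ gives the second term. □

***Theorem 1.*** Let $\mathcal U$ be the set of all series. For the local statement, let it instead be the ball of Lemma 1, with $r$ the least integer that makes the second term there at most $\epsilon/2$.

Let $\widehat\Gamma_{\mathcal U}$ be the empirical second-moment matrix of the $T'=T-\gamma_{max}$ available windows. Each entry has the form $u^\top v/T'$, for jointly Gaussian $u,v\in\mathbb R^{T'}$. Its variance is
$$\big(\operatorname{tr}(\Sigma_{uu}\Sigma_{vv})+\operatorname{tr}(\Sigma_{uv}^2)\big)/T'^2\le2\kappa^2/T'.$$
By Markov's inequality, $\|\widehat\Gamma_{\mathcal U}-\Gamma_{\mathcal U}\|_F\le\sqrt6\,\kappa N/\sqrt{T'}$ with probability at least $2/3$.

Fix a sequence of models in the class whose covariances are dense among those of the class. Output the direct effect of the first one with $\|\Gamma'_{\mathcal U}-\widehat\Gamma_{\mathcal U}\|_F<3\kappa N/\sqrt{T'}$, or zero if there is none. On the event above such a model exists, and $\|\Gamma_{\mathcal U}-\Gamma'_{\mathcal U}\|_F\le6\kappa N/\sqrt{T'}$. By Lemma 1, the error is at most $24\kappa^7NS/\sqrt{T'}+\epsilon/2\le\epsilon$. □

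### A.2 Proofs of the lower bounds

***Lemma 2.*** Both products equal
$$\begin{pmatrix}R^*R&R^*C^*R\\R^*CR&R^*R\end{pmatrix}.$$
For $H=H_i$ we have $\|H\|\le1$, so $\|H\|_F^2$ is at most the size of $H$. Thus
$$\|H-I\|_F^2\le2\sum_j(1-H_{jj})\le-2\sum_j\log H_{jj}=-\log\det(I-C^*C)\le2\|C\|_F^2.\qquad\square$$

***Lemma 3.*** Choose $a$ with $\lambda/2<a<\rho/\sqrt2$. Then choose $m\ge3$ with $\mu:=2a\cos(\pi/2m)>\lambda$. Put
$$\beta=a(1+\mathrm i),\qquad \rho_0=|\beta|=\sqrt2\,a,\qquad \tau=\theta\mu^{-2L}.$$
Let $R$ be indexed by $0,\dots,L$, with ones on the diagonal, $-\beta$ on the subdiagonal and zeros elsewhere.

*The matrix $C$.* Let $\mathcal B=\{(j,k):0\le j,k\le L,\ |j-k|<m\}$, and call $(L,L)$ the corner. Set $s_{LL}=C_{LL}=\tau$. At the other points of $\mathcal B$, set
$$s_{jk}=a\,(s_{j+1,k}+s_{j,k+1}),\qquad C_{jk}=a\,(s_{j+1,k}+\mathrm i\,s_{j,k+1}).$$
Both arrays are zero outside $\mathcal B$. Everywhere, $\operatorname{Re}C_{jk}+\operatorname{Im}C_{jk}=s_{jk}$, and both summands are nonnegative.

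For $(j,k)\in\mathcal B$, the number $s_{jk}/(\tau a^{2L-j-k})$ counts the walks of length $2L-j-k$ from $j-k$ to $0$ in the path graph on $\{-(m-1),\dots,m-1\}$. The adjacency matrix of this path has norm $2\cos(\pi/2m)$. Its top unit eigenvector is $h\mapsto\cos(\pi h/2m)/\sqrt m$. The spectral decomposition gives
$$s_{jk}\le\theta\mu^{-j-k},\qquad s_{jj}\ge\theta\mu^{-2j}/m,\tag{3}$$
where the second bound uses that the length is even. In particular, $\|C\|_F\le\theta/(1-\mu^{-2})$, and Lemma 2 applies for small $\theta$.

*The cross coefficients.* We have
$$F_{jk}=C_{jk}-\beta C_{j,k+1},\qquad G_{jk}=C_{jk}-\bar\beta C_{j+1,k}.$$
For every complex $z$, $\operatorname{Im}(\beta z)=\operatorname{Re}(\bar\beta z)=a(\operatorname{Re}z+\operatorname{Im}z)$. Consequently:

- At each point of $\mathcal B$ other than the corner, $F_{jk}$ is real and $G_{jk}$ is purely imaginary.
- If $j-k\ge m$, then $G_{jk}=0$. If $k-j\ge m$, then $F_{jk}=0$. Both vanish if $|j-k|>m$.
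- At the corner, $F_{LL}=G_{LL}=\tau$.

Let $M_2$ be $\widetilde M_2$ with $G_{LL}$ replaced by zero. In all matrices, replace each entry $z$ by the block
$$\begin{pmatrix}\operatorname{Re}z&-\operatorname{Im}z\\ \operatorname{Im}z&\operatorname{Re}z\end{pmatrix}.$$
This preserves products and operator norms, and turns adjoints into transposes. Call the vertices of the first chain $x_j^{re},x_j^{im}$ and those of the second chain $y_j^{re},y_j^{im}$. Their level is $j$.

*Statement 1.* The complex diagonal entries lie in $(0,1]$, so they create no edge. Within a chain, edges raise the level in both matrices. Between the chains, $F_{jk}$ gives edges from $x_k$ to $y_j$ in $M_1$, and $G_{jk}$ gives edges from $y_j$ to $x_k$ in $M_2$. A real entry joins vertices with equal superscripts. An imaginary entry joins vertices with different superscripts. By the three cases above, $\mathcal K$ is oriented.

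The matrices $C^*C$ and $CC^*$ have bandwidth at most $2m-2$. Triangular factorization preserves bandwidth, so $H_iR$ has bandwidth less than $2m$. In either graph, a directed path uses at most one cross edge, which lowers the level by at most $m$. All its other edges raise the level. So both graphs are acyclic, with depth at most $L+m+1$.

*Statement 2.* Take for $M_0$ the real form of $\operatorname{diag}(R,R)$, and use Lemma 2 with $\|C\|_F=O(\theta)$.

*Statement 3.* For $(j,k)=(0,0)$ or $(1,0)$, substituting the recursion gives
$$F_{jk}=a^2(s_{j+2,k}+s_{j,k+2})>0,\qquad G_{jk}=\mathrm iF_{jk}.\tag{4}$$
By (3), $\mu\le2a$ and $a<1/\sqrt2$,
$$F_{10}\ge a^2s_{12}\ge a^3s_{22}\ge\frac{a^3\theta}{\mu^4m}\ge\frac{\theta}{12m}.$$
Take $x=x_0^{re}$ and $y=y_1^{re}$. The 4-cycle is $x\to y\to x_0^{im}\to y_1^{im}\to x$.

*Statement 4.* By Lemma 2, $\Sigma_1=(\widetilde M_2^\top\widetilde M_2)^{-1}$. Since $\|\widetilde M_2-M_2\|=\tau$ and $\|M_2^{-1}\|=O(1)$,
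$$\widetilde M_2\Sigma_2\widetilde M_2^\top=I+O(\tau).$$
This is the required closeness. The matrices $M_2$ and $\widetilde M_2$ differ only in the equations of $x_L^{re}$ and $x_L^{im}$, which have no children in either graph. Changing these equations leaves the joint law of the other variables unchanged.

*Statement 5.* The first claim follows from (4) at $(0,0)$. The second holds because the subdiagonal entries of $R$ and $H_iR$ are $-\beta+O(\theta)$, hence nonzero. □

***Lemma 4.*** The covariances of the images are also $\delta$-close. Restrict to their common range, and let $1+\delta_j$ be the eigenvalues of the second relative to the first. The Kullback–Leibler divergence is $\frac12\sum_j(\delta_j-\log(1+\delta_j))\le k\delta^2/2$. Pinsker's inequality concludes. □

***Theorem 2.*** Apply Lemma 3 with $L=\ell-m-1$ and a small fixed $\theta$. Then $n=4(L+1)\le4\ell$, and $\mathcal K$ has degree less than $16m$. Let $K$ be its adjacency matrix, with $K_{vv'}=1$ when $v'\to v$. For $i=1,2$, consider
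$$M_i\big(V_t-\tfrac12V_{t-1}\big)=\zeta KV_{t-1}+\varepsilon_t .$$
For all small $\zeta>0$, both models have as SCG the graph $\mathcal K$ with a self-loop on every vertex. Their depth is at most $\ell$. Their gain is $\|I-M_i\operatorname{diag}(M_i)^{-1}\|\le\rho_0+O(\theta)<\rho$.

The singular values of $M_i$ lie in $[1-\rho,2]$. At $\zeta=0$, the spectral density $\Sigma_i/|1-z/2|^2$, for $|z|=1$, therefore has eigenvalues in $[1/9,\,4/(1-\rho)^2]$. By continuity, for small $\zeta$ both models are stable and $\kappa_\rho$-conditioned.

At $\zeta=0$, both processes are the same linear function of an i.i.d. sequence, with covariance $\Sigma_1$ or $\Sigma_2$. Let $\delta=O(\mu^{-2L})$ be the closeness bound of Lemma 3, and put $T=\lfloor1/(4n\delta^2)\rfloor$. By Lemma 4, the two laws of $T$ instants are at distance at most $1/4$. By continuity, the distance stays below $1/3$ for small $\zeta>0$.

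We conclude by Le Cam's two-point argument (Tsybakov, 2009). Take $X=x$, $Y=y$ and $\epsilon=\theta/(25m)$. The two values of $\alpha_{Y_t,X_t}$ differ by more than $2\epsilon$. An estimator that is $\epsilon$-accurate with probability $2/3$ in both models would give an event whose two probabilities differ by at least $1/3$. Hence $T_\epsilon>T=\Omega(\mu^{4L}/L)$. Since $\mu>\lambda$, this exceeds $\lambda^{4\ell}$ for large $\ell$. □

***Proposition 1.*** We use the classical geometric approximate eigenvectors of triangular Toeplitz matrices (Reichel and Trefethen, 1992).

For small $\eta>0$, let $b(z)=\exp(\mathrm i\eta\log(1-z))$ on the unit disc. Then $b(0)=1$ and $|b|^{\pm1}\le e^{\eta\pi/2}$. Let $R$ be the lower triangular Toeplitz matrix of size $L+1$ formed from the Taylor coefficients of $b$. Its inverse is formed in the same way from $1/b$. Hence $\|R^{\pm1}\|\le e^{\eta\pi/2}$.

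Choose $z_0\in(0,1)$ with $\eta\log(1-z_0)=-\pi/4$, and put $g=(1,z_0,\dots,z_0^L)^\top$. The Taylor coefficients of $b$ are bounded, so
$$g^\top R=e^{-\mathrm i\pi/4}g^\top+O(\sqrt L\,z_0^L).$$
Apply Lemma 2 with $C=\theta e^{\mathrm i\pi/4}gg^\top$ and a small fixed $\theta$. Up to errors of norm $O(\sqrt L\,z_0^L)$,
$$F=\theta gg^\top,\qquad G=\mathrm i\theta gg^\top .$$
Replace $F$ and $G$ by these expressions, and pass to real form to obtain $M_1,M_2$. The first expression is real and the second is imaginary, so the union of the two graphs is oriented. The two covariances are $O(\sqrt L\,z_0^L)$-close. The effects of $x_0^{re}$ on $y_0^{re}$ are $-\theta$ and $0$.

Taking first $\eta$ and then $\theta$ small, and $L$ large, puts the eigenvalues of both covariances strictly inside $(1/\kappa,\kappa)$. Now repeat the proof of Theorem 2 with the models $M_iV_t=\zeta KV_{t-1}+\varepsilon_t$. □

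***Theorem 3.*** Fix any admissible $\lambda$, and take $M_1,M_2,\mathcal K$ from Lemma 3, with adjacency matrix $K$. Replace each vertex $v$ by two series $v^1,v^2$, so that $n=8(L+1)$. Put
$$u_v=(v^1+v^2)/\sqrt2,\qquad w_v=(v^1-v^2)/\sqrt2 .$$
For small fixed $\eta>0$, let $p=1+\eta$ and $\Phi=I/2$. Define model $i$ by
$$M_i(u_t-\Phi u_{t-1})=\varepsilon_t,\qquad p\,(w_t-\Phi w_{t-1}-\eta Ku_{t-2})=\varepsilon'_t,\tag{5}$$
with independent standard Gaussian noises.

*Structural form.* Fix $v$, and put $\omega=(M_i)_{vv}\in(0,1]$ and $h=\sqrt{p^2+\omega^2}$. Apply the orthogonal matrix
$$\frac1h\begin{pmatrix}p&\omega\\ \omega&-p\end{pmatrix}$$
to the two equations of (5) indexed by $v$. The noises remain independent and standard. The coefficients of $(v^1_t,v^2_t)$ become
$$\frac1{\sqrt2\,h}\begin{pmatrix}2p\omega&0\\ \omega^2-p^2&h^2\end{pmatrix}.$$
We take these as the structural equations of $v^1$ and $v^2$. The instantaneous graph is acyclic, and the SCG has exactly the following edges.

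- Each series has a self-loop, with lag-one effect $1/2$.
- Each $v$ gives an edge $v^1\to v^2$, with instantaneous effect $(p^2-\omega^2)/h^2\ge\eta/2$.
- Each edge $v'\to v$ of $\mathcal K$ gives the four edges from the copies of $v'$ to the copies of $v$. Their lag-two effects are $\eta/2$ on $v^1$ and $-\eta p^2/h^2$ on $v^2$.

This SCG is the same in both models. It is oriented and has bounded degree, and Statement 1 holds.

Let $O$ be the orthogonal change of variables from the series to $(u,w)$. The instantaneous structural matrix is $O^\top\operatorname{diag}(M_0,I)\,O+O(\theta+\eta)$, and its main term has unit diagonal. So the gain is at most $\rho_0+O(\theta+\eta)<\rho$. Since $\|K\|\le16m$, the spectral bounds in the proof of Theorem 2 change by $O(\eta)$. Thus both models are $\kappa_\rho$-conditioned for small $\eta$, uniformly in $L$.

*Statement 2.* Take $X=x^1$ and $Y=y^1$. The effect $\alpha_{Y_t,X_t}$ equals $-(M_i)_{yx}/(2(M_i)_{yy})$. This is at most $-\theta/(24m)$ in the first model and zero in the second.

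*Statements 3 and 4.* Rewrite (5) as
$$u_t=\Phi u_{t-1}+e_t,\qquad w_t=\Phi w_{t-1}+\eta Ku_{t-2}+e'_t,$$
where $(e_t,e'_t)$ is i.i.d. with covariance $\operatorname{diag}(\Sigma_i,p^{-2}I)$. The observed process is the same linear function of this sequence in both models. Lemma 4 bounds the distance between the laws by $O(\mu^{-2L}\sqrt{nT})$, which gives Statement 3.

The series $v^1$ and $v^2$ depend only on the coordinate $v$ of $e'$ and on the coordinates of $e$ at $v$ and its parents in $\mathcal K$. Discard the copies of the two exceptional vertices of Lemma 3(4) and of their children. The remaining series have identical joint laws. There are $O(m)$ discarded series, all at levels above $L-2m$. Their distance from $Y$ is at least $(L-2m-1)/(2m)$, which gives Statement 4.

*Statement 5.* From time 0 on, make two changes in (5). Replace $\Phi_{xx}$ by $1/4$, and halve the four rows of $K$ that belong to level 0. In structural form, this halves the lag-one effects of $x^1$ and $x^2$, and halves the lag-two effects on the series of level 0. No parent is added.

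The root causes in scenario $i$ are the series of level 0 and the copies of the vertices $v$ with $(M_i)_{vx}\ne0$. There are $O(m)$ of them. In the first scenario they include $Y$, and $\alpha_{Y_t,X_{t-1}}$ changes by $(M_1)_{yx}/8\ge\theta/(96m)$. In the second scenario the equation of $Y$ is unchanged.

By Lemma 3(5), every series of level 0 is indeed intervened on, and every other series is an instantaneous descendant of one of them. So all series become anomalous at time 0 in both scenarios.

Finally, the two trajectories are still the same linear function of $(e_t,e'_t)$, with the same pattern of dependence. The proofs of Statements 3 and 4 therefore apply unchanged. □
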